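# How Straight Is the Gradient-Flow-Path? The Water-Filling Geometry of Score Based Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A score based generative model moves along a curve of probability measures that joins the data to a Gaussian. We determine how far this gradient-flow-path can be from a Wasserstein geodesic, for arbitrary normalized data in arbitrary dimension. To each path we attach an explicit *water-filling curve* in Hilbert space, which has the same speed and whose chords are no longer. Conversely, every water-filling curve is a limit of gradient-flow-paths. This yields the exact range of the pair (distance, length), in closed form. For example, data at small per-coordinate distance $w$ from the Gaussian can have a path of length $(1+o(1))\,w\sqrt{\log(1/w)}$, and no more. We also show that $O(\varepsilon^{-2/3})$ tangent steps follow any path to accuracy $\varepsilon$, with no dependence on dimension. The exponent is optimal even when arbitrary geodesic segments are allowed.

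## 1. Introduction

Score based models generate data by reversing a diffusion (Song et al., 2021). The marginals of that diffusion form a Wasserstein gradient flow of the KL divergence (Jordan et al., 1998). Ghimire et al. (2023) call this curve the *gradient-flow-path* and build a geometric picture of sampling on it. They identify the path, run at its natural speed, with the geodesic from data to noise. They describe a sampler as stepping along a tangent, leaving the path, and being projected back.

This picture raises two questions. How much longer than the geodesic can the path be? How many straight steps are needed to stay near it? The dimension of images is large, so we look for answers that hold in every dimension.

Both answers come from one model. Take a nonincreasing function $f$ on $(0,1)$ and flood it to level $\tau$, which gives $\max(f,\tau)$. We show that this is how Gaussian noise acts on the data whose paths bend the most. Our contributions are as follows.

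1. We prove a comparison theorem between gradient-flow-paths and water-filling curves (Theorem 1). Its lower bound is asymptotically attained for every admissible speed profile, at all pairs of times simultaneously (Theorem 2).
2. We find the exact region filled by the distance to the Gaussian and the length of the path (Theorem 3). Its upper boundary is the optimal converse to the Otto–Villani bound "distance $\le$ length".
3. We prove that the worst-case accuracy of $N$ straight steps is of order $N^{-3/2}$, uniformly in dimension (Theorem 4).

Theorem 2 is proved in Section 5, and the other theorems in the appendix.

## 2. Related Works

Otto and Villani (2000) bounded the distance to equilibrium by the length of the path. Lavenant and Santambrogio (2022) showed that the flow map of the path need not be an optimal transport. In the other direction, the speed at a single time is bounded in terms of the initial distance (Ambrosio et al., 2008; Chewi et al., 2026). Integrating such bounds gives length $O(w\log(1/w))$.

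Zadik (2026) and the preprint [IM] compare maximal correlation with a Gaussian to the integrated minimum mean-square error, the latter with optimal constants. These are multiplicative estimates of one correlation. Our lower bound is optimal given the whole entropy profile, and it covers any two points of the path.

Brosse and Dalalyan (2026) and the preprint [DF] bound the acceleration of probability-flow trajectories for arbitrary data. The sharp order in [DF] is $d^{5/4}$, so the resulting second-order local error grows with $d$ even after division by $\sqrt d$. Theorem 4 concerns marginals and identifies the order that holds uniformly in $d$. The query complexity of sampling (Xun and Price, 2026; Chen et al., 2026) is a different problem, though its hard instances are also codes.

Several of our tools are borrowed.

- Inequality (11) is a form of the dimensional evolution variational inequality (Erbar et al., 2015; see also Bolley et al., 2018).
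- The factor 2 in Theorem 1 comes from the Föllmer coupling used by Lehec (2013) and Mikulincer (2021), started at a finite time. Our other theorems do not use it.
- Our extremal data use successive refinement (Equitz and Cover, 1991). Related Gaussian approximations and correlation bounds appear in Kipnis and Reeves (2021) and Bai et al. (2023).
- Controlling a step by the decrease of the slope is familiar for implicit schemes (Nochetto et al., 2000). The bisection argument follows Birman and Solomyak (1967).

To our knowledge, the water-filling model, its realization, the exact region and the exponent $2/3$ are new.

## 3. Preliminaries

### 3.1 Notations

Let $\gamma=\mathcal N(0,I_d)$. The letter $Z$ denotes a standard Gaussian vector independent of everything else, and $\mathsf h$ is differential entropy. We use the per-coordinate distance
$$D=W_2/\sqrt d .$$
A law $\rho$ on $\mathbb R^d$ is *normalized* if $\int|x|^2d\rho=d$. Any law with finite second moment, other than $\delta_0$, becomes normalized after a change of units. We assume nothing else about the data. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\vee$ denotes the maximum.

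### 3.2 The Gradient-Flow-Path

For normalized $\rho$ and $X\sim\rho$, let
$$\mu_t=\mathrm{Law}\big(e^{-t}X+\sqrt{1-e^{-2t}}\,Z\big),\qquad 0\le t\le\infty .$$
These are the marginals of $dX_t=-X_t\,dt+\sqrt2\,dB_t$. A noise schedule $\beta_t$ only reparametrizes this curve. For $t>0$ put
$$g_t=\nabla\log\frac{\mu_t}{\gamma},\qquad \langle F,G\rangle_t=\frac1d\int F\cdot G\,d\mu_t,\qquad v(t)=\|g_t\|_t,\qquad \eta(t)=\frac{\mathrm{KL}(\mu_t\|\gamma)}d .$$
Every $\mu_t$ is normalized. Hence $\eta(t)=(\mathsf h(\gamma)-\mathsf h(\mu_t))/d$ and $\langle\mathrm{id},g_t\rangle_t=0$.

We use the following standard facts (Ambrosio et al., 2008, Chapters 7–11). The path is continuous on $[0,\infty]$. Its velocity field is $-g_t$ and its $D$-speed is $v(t)$. The function $v$ is nonincreasing, and $\eta(t)=\int_t^\infty v^2$. Gaussian smoothing gives
$$v(t)^2\le\frac1{e^{2t}-1},\qquad \nabla g_t\succeq-\frac{I_d}{e^{2t}-1}.\tag{1}$$
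If $T$ is the optimal map from $\mu_t$ to a fixed law $\nu$ with finite second moment, then
$$\frac{d}{dt}\frac{D(\mu_t,\nu)^2}2=\langle T-\mathrm{id},g_t\rangle_t\ \ \text{for a.e. }t,\qquad 
\frac{\mathsf h(\nu)-\mathsf h(\mu_t)}d\le-\langle T-\mathrm{id},\nabla\log\mu_t\rangle_t .\tag{2}$$
The second statement is displacement convexity of the negative entropy. Every geodesic segment is the linear interpolation of an optimal coupling.

The distance and the length of the path are
$$w(\rho)=D(\rho,\gamma)\in[0,\sqrt2],\qquad \ell(\rho)=\int_0^\infty v(t)\,dt .$$

### 3.3 Results from Information Theory

**Costa (1985).** The entropy power $P(u)=(2\pi e)^{-1}\exp\big(2\mathsf h(X+\sqrt uZ)/d\big)$ is concave in $u>0$.

**Shannon (1959).** Let $G\sim\mathcal N(0,\sigma^2I_d)$ and fix $0<\lambda<1$. If $S$ takes at most $\lambda^{-d/2}$ values, then $\mathbb E|G-\mathbb E[G|S]|^2\ge\lambda\sigma^2d$. There are such $S$, functions of $G$, for which this error is $(\lambda\sigma^2+o(1))d$ as $d\to\infty$.

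**Talagrand (1996).** $W_2^2(\nu,\mathcal N(m,\sigma^2I_d))\le2\sigma^2\,\mathrm{KL}(\nu\|\mathcal N(m,\sigma^2I_d))$.

## 4. Forward Diffusion as Water-Filling

Let $\mathcal F$ be the convex set of nonincreasing functions $f:(0,1)\to[0,\infty)$ with $\int f^2\le1$. For $f\in\mathcal F$ set $a=(1-\int f^2)^{1/2}$. For each level $\tau\ge0$ define
$$Y(\tau)=(a,\,f\vee\tau)\in\mathbb R\oplus L^2(0,1),\qquad r(\tau)=|Y(\tau)|,\qquad q(\tau)=\mathrm{Leb}\{f\le\tau\}.$$
Then
$$r(\tau)^2=1+\int(\tau^2-f^2)_+=1+\int_0^\tau2z\,q(z)\,dz,\qquad \tau^2\le r(\tau)^2\le1+\tau^2q(\tau).\tag{3}$$
For $t>0$ there is a unique level $\tau_t$ with $r(\tau_t)=e^t$. The **water-filling curve** of $f$ is
$$x_f(t)=e^{-t}Y(\tau_t),\qquad x_f(0)=(a,f),\qquad x_f(\infty)=(0,1).$$
It lies on the unit sphere, is continuous on $[0,\infty]$, and is locally Lipschitz on $(0,\infty)$.

Put $\eta_f(t)=t-\log\tau_t$. Since $|Y'(\tau)|^2=q(\tau)$ a.e. and $\dot x_f\perp x_f$, we have for a.e. $t$
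$$\dot\tau_t=\frac{e^{2t}}{\tau_t\,q(\tau_t)},\qquad |\dot x_f|^2=\frac{e^{2t}}{\tau_t^2\,q(\tau_t)}-1=-\dot\eta_f .\tag{4}$$
By (3), $\eta_f(\infty)=0$ and $|\dot x_f|^2\le(e^{2t}-1)^{-1}$.

**Theorem 1.** *For every normalized $\rho$ there is an $f\in\mathcal F$, unique up to null sets, such that $x_f$ has the same speed as the gradient-flow-path of $\rho$. For all $0\le s<t\le\infty$,*
$$|x_f(s)-x_f(t)|\le D(\mu_s,\mu_t)\le2\,|x_f(s)-x_f(t)| .$$
*Moreover $\eta_f=\eta$, and every water-filling curve satisfies*
$$|x_f(s)-x_f(t)|^2=2\int_s^te^{\xi-s}\big(e^{\eta_f(\xi)-\eta_f(t)}-1\big)\,d\xi .\tag{5}$$

**Remark 1.1.** The water level is the square root of the entropy power, and the flooded fraction is $q=1/P'$. Costa's theorem says that this fraction grows with the level.

**Remark 1.2.** The integrand in (5) is at least $(t-\xi)v(t)^2$. Hence, for $0<s<t<\infty$,
$$(t-s)\,v(t)\le D(\mu_s,\mu_t)\le(t-s)\,v(s).\tag{6}$$

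## 5. Water-Filling as Forward Diffusion

The next theorem shows that every model curve occurs, with asymptotic equality in the lower bound of Theorem 1.

**Theorem 2.** *For every $f\in\mathcal F$ there are centered, normalized, finitely supported laws $\rho_n$ on $\mathbb R^{d_n}$ whose paths satisfy*
$$\sup_{0\le s,t\le\infty}\Big|D(\mu^n_s,\mu^n_t)-|x_f(s)-x_f(t)|\Big|\to0 .$$
*Their speeds converge a.e. to $|\dot x_f|$, and their lengths converge to the length of $x_f$.*

*Proof.* Fix $1=q_0>q_1>\dots>q_k>q_{k+1}=0$, set $p_j=q_{j-1}-q_j$, and let $d\to\infty$. Write $A\approx B$ when the laws of $A$ and $B$ are at $W_2$-distance $o(\sqrt d)$. This relation is preserved by fixed scalings and by adding an independent vector to both sides.

**Step 1: quantizers.** For $j\le k$, apply Shannon's theorem to $G_j\sim\mathcal N(0,q_{j-1}I_d)$ with $\lambda=q_j/q_{j-1}$. Let $U_j$ be the resulting conditional mean. It is centered and takes at most $(q_{j-1}/q_j)^{d/2}$ values. It satisfies
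$$\mathbb E|G_j-U_j|^2=(q_j+o(1))d,\qquad \mathbb E|U_j|^2=(p_j+o(1))d .$$
With $H$ denoting discrete entropy,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(G_j|U_j)\,\big\|\,\mathcal N(U_j,q_jI_d)\big)=H(U_j)-\mathsf h(G_j)+\frac d2\log(2\pi q_j)+\frac{\mathbb E|G_j-U_j|^2}{2q_j}\le o(d).$$
Talagrand's inequality, applied conditionally on $U_j$, gives $U_j+\sqrt{q_j}Z\approx\sqrt{q_{j-1}}Z$. Scaling and adding more noise, we get
$$\alpha U_j+\sigma Z\approx\sqrt{\sigma^2+\alpha^2p_j}\;Z\qquad\text{whenever }\sigma^2\ge\alpha^2q_j .\tag{7}$$

Let $U_{k+1}\sim\mathcal N(0,q_kI_d)$, for which (7) is trivial. Take $U_1,\dots,U_{k+1}$ independent and put $S_j=U_1+\dots+U_j$. Repeated use of (7) gives
$$S_j+\sqrt{q_j}Z\approx Z,\qquad \sum_{l>j}U_l\approx\sqrt{q_j}Z .\tag{8}$$

**Step 2: an asymptotic isometry.** Call $\phi$ a *staircase* if it equals $\phi_j$ on $(1-q_{j-1},1-q_j)$, where $\phi_1\ge\dots\ge\phi_{k+1}\ge0$. Set $X_\phi=\sum_j\phi_jU_j$. We claim that any two staircases satisfy
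$$D(\mathrm{Law}\,X_\phi,\mathrm{Law}\,X_\psi)\to\|\phi-\psi\|_{L^2}.\tag{9}$$
Using the same $U_j$ in both vectors gives the upper bound.

For the lower bound, lift an optimal coupling to a coupling of two copies $(U_j)$ and $(U_j')$. We show that
$$\mathbb E\,S_i\cdot S_j'\le(1-q_i+o(1))d\qquad(i\le j).\tag{10}$$
For $i=k+1$ this is Cauchy–Schwarz, so let $i\le k$. Adding independent noise $\sqrt{q_j}Z$ to $S'_j$ does not change the left side. By (8) and gluing, there is a standard Gaussian $G$ with $\mathbb E\,S_i\cdot S'_j=\mathbb E\,S_i\cdot G+o(d)$.

The vector $S_i$ takes at most $q_i^{-d/2}$ values, so Shannon's bound gives $\mathbb E|\mathbb E[G|S_i]|^2\le(1-q_i)d$. Also $\mathbb E|S_i|^2=(1-q_i+o(1))d$. Cauchy–Schwarz now proves (10). The same bound holds with the two copies exchanged.

With $\phi_{k+2}=0$, we have
$$X_\phi=\sum_i(\phi_i-\phi_{i+1})S_i,\qquad \phi=\sum_i(\phi_i-\phi_{i+1})\mathbf 1_{(0,1-q_i)} .$$
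The coefficients are nonnegative, so (10) gives $\mathbb E\,X_\phi\cdot X'_\psi\le(\int\phi\psi+o(1))d$. Since $\mathbb E|X_\phi|^2=(\int\phi^2+o(1))d$, this proves (9).

**Step 3: noise raises the level.** Let $f$ be a staircase with $f_{k+1}=0$ and $\int f^2=1$. Fix $\tau>0$, let $i$ be the number of indices with $f_j>\tau$, and set
$$\sigma^2=r(\tau)^2-1=\sum_{j>i}p_j(\tau^2-f_j^2).$$
In $X_f+\sigma Z$, absorb the terms $f_jU_j$ into the noise in the order $j=k,k-1,\dots,i+1$. Just before term $j$ is absorbed, the noise variance is
$$\sigma^2+\sum_{l>j}p_lf_l^2\ \ge\ \tau^2q_j\ \ge\ f_j^2q_j ,$$
so (7) applies. The final variance is $\tau^2q_i$. By (8),
$$X_f+\sigma Z\approx\sum_{j\le i}f_jU_j+\tau\sqrt{q_i}\,Z\approx X_{f\vee\tau}.$$
Normalize $X_f$ by a factor $1+o(1)$, and let $\rho$ be its law. This law is centered and finitely supported. Taking $\tau=\tau_t$ and using (9), we obtain $D(\mu_s,\mu_t)\to|x_f(s)-x_f(t)|$ for $0<s,t<\infty$.

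**Step 4: general $f$.** Every $f\in\mathcal F$ is an a.e. limit of staircases $f_n$ of the kind used in Step 3. To see this, approximate $f$ from below on the grid of mesh $1/n$, set the last value to zero, and raise the first value until the norm is one.

In the identity
$$\langle Y(\tau),Y(\tau')\rangle=1+\int\big[(f\vee\tau)(f\vee\tau')-f^2\big],$$
the integrand lies between $0$ and $(\tau\vee\tau')^2$. These inner products therefore converge along $f_n$, locally uniformly in the levels, and so do the levels $\tau_t$. Hence the chords of $x_{f_n}$ converge to those of $x_f$ for $0<s,t<\infty$.

All our curves have speed at most $(e^{2t}-1)^{-1/2}$, which is integrable on $(0,\infty)$. So this convergence, and that of Step 3, is uniform on $[0,\infty]^2$. A diagonal choice gives $\rho_n$.

Finally, (6) gives
$$h^{-1}D(\mu^n_t,\mu^n_{t+h})\le v_n(t)\le h^{-1}D(\mu^n_{t-h},\mu^n_t).$$
Letting $n\to\infty$ and then $h\to0$ shows that $v_n(t)\to|\dot x_f(t)|$ wherever $x_f$ is differentiable. Lengths converge by dominated convergence. ∎

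## 6. Gradient-Flow-Path versus Geodesic

### 6.1 How long can the path be?

For $b\ge0$ define
$$\ell_b=\int_0^\infty\frac{dy}{y^2+2by+1},\qquad w_b^2=2-4b\,e^{-b\ell_b}.$$
Explicitly, $\ell_b=\theta/\sin\theta$ if $b=\cos\theta$ with $0<\theta\le\pi/2$, and $\ell_b=\theta/\sinh\theta$ if $b=\cosh\theta$. These formulas give $(1-b^2)\ell_b'=b\ell_b-1$, and hence
$$\big(\log(be^{-b\ell_b})\big)'=-\ell_b'/b>0 .$$
Thus $w_b$ decreases continuously from $\sqrt2$ to $0$. Define $\Phi(w_b)=\ell_b$ and $\Phi(0)=0$.

**Theorem 3.** *In every dimension, every normalized $\rho$ satisfies*
$$2\arcsin\frac{w(\rho)}2\ \le\ \ell(\rho)\ \le\ \Phi(w(\rho)).$$
*Conversely, every pair $(w,\ell)$ with $0\le w\le\sqrt2$ and $2\arcsin(w/2)\le\ell\le\Phi(w)$ is a limit of pairs $(w(\rho_n),\ell(\rho_n))$, with $\rho_n$ centered, normalized and finitely supported.*

| Distance $w$ | 0.0685 | 0.331 | 0.727 | 0.953 | $\sqrt2$ |
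|---|---|---|---|---|---|
| Shortest length | 0.0685 | 0.333 | 0.744 | 0.993 | $\pi/2$ |
| Supremum of lengths | 0.147 | 0.551 | 1 | 1.209 | $\pi/2$ |

### 6.2 When is the geodesic picture accurate?

For normalized $\rho\ne\gamma$ the path is never a geodesic, because $2\arcsin(w/2)>w$. For data far from the Gaussian, however, the table shows that the path is only moderately longer.

The worst ratios occur near the Gaussian. With $b=\cosh\theta$ and $\theta\to\infty$, we have $\ell_b\sim2\theta e^{-\theta}$ and $w_b^2\sim4\theta e^{-2\theta}$. Therefore
$$\Phi(w)\sim w\sqrt{\log(1/w)}\qquad(w\to0).$$
In particular, no universal constant bounds the ratio of length to distance.

## 7. Staying on the Gradient-Flow-Path

The deterministic tangent step of generation sends $\mu_t$ to
$$\Pi_{t,h}=(\mathrm{id}+h\,g_t)_\#\mu_t,\qquad0\le h\le t .$$
By (1), this map is the gradient of a convex function, so $h\mapsto\Pi_{t,h}$ is a geodesic segment. An ideal projection step would then move the measure by $D(\Pi_{t,h},\mu_{t-h})$ to reach its target on the path.

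**Theorem 4.** *There is an absolute constant $C$ with the following properties.*

*(a) For every normalized $\rho$ and $0<h<t$,*
$$D(\Pi_{t,h},\mu_{t-h})\le4h\sqrt{v(t-h)^2-v(t+h)^2}.$$

*(b) For every normalized $\rho$ and $0<\varepsilon\le1$, there are times $0=t_0<\dots<t_N$, with $N\le C\varepsilon^{-2/3}$, such that*
$$D(\Pi_{t_i,h},\mu_{t_i-h})\le\varepsilon\quad(1\le i\le N,\ 0\le h\le t_i-t_{i-1}),\qquad D(\mu_t,\mu_{t_N})\le\varepsilon\quad(t\ge t_N).$$

*(c) For every $N\ge1$ there is a finitely supported normalized $\rho$, in some dimension, with the following property. Given any $N$ geodesic segments, some $\mu_t$ is at distance at least $N^{-3/2}/C$ from all of them.*

**Remark 4.1.** A curve of bounded curvature in Hilbert space is followed to accuracy $O(N^{-2})$ by $N$ segments. The model explains why diffusion paths do worse. The direction $Y'(\tau)$ is the indicator of the flooded set. When that set gains measure $\delta$, the direction changes by $\sqrt\delta$.

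**Remark 4.2.** The schedule in (b) depends on the data only through the scalar function $v$. The theorem concerns exact scores and steps that start on the path. It does not bound the accumulated error of a sampler without projection, or the error of a learned projection.

## 8. Conclusion

Every gradient-flow-path is at least as straight as the water-filling curve with the same speed, and high-dimensional data come arbitrarily close to every such curve. This reduces extremal questions about diffusion paths to questions about monotone functions of one variable. We used the model to find the exact length–distance region and the optimal order of piecewise geodesic approximation. We have not determined the corresponding answers in a fixed dimension, or whether the factor 2 in Theorem 1 is optimal.

## A. Proof of Theorems

### A.1 Forward Diffusion as Water-Filling (Theorem 1)

**Construction of $f$.** The entropy power $P$ is smooth and concave on $(0,\infty)$. It satisfies $u\le P(u)\le1+u$, by conditioning on $X$ and by Gaussian maximality of entropy. Hence $P'$ is nonincreasing with limit $1$. Define
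$$q\big(\sqrt{P(u)}\big)=1/P'(u)\quad(u>0),\qquad q(\tau)=0\quad\big(\tau<\sqrt{P(0+)}\big),$$
and make $q$ right-continuous. This is a distribution function on $[0,\infty)$. Let $f$ be the nonincreasing function on $(0,1)$ with this distribution.

For $\tau^2=P(u)$, a change of variables gives
$$\int(\tau^2-f^2)_+=\int_0^\tau2zq(z)\,dz=u .$$
Therefore $\int\min(f^2,\tau^2)=P(u)-u\le1$. Letting $u\to\infty$ shows that $f\in\mathcal F$.

Taking $u=e^{2t}-1$ gives $\tau_t^2=P(e^{2t}-1)=e^{2t-2\eta(t)}$. So $\eta_f=\eta$, and the speeds agree by (4). Conversely, the speed determines $\eta_f$, then $\tau_t$, $r$, $q$ and finally $f$. This proves uniqueness.

**Formula (5).** By continuity and monotone convergence, it suffices from now on to take $0<s<t<\infty$. For any $f\in\mathcal F$, set $c_f(\xi)=\langle x_f(\xi),x_f(t)\rangle$ for $\xi<t$. On the set $\{f\le\tau_\xi\}$ we have $f\vee\tau_t=\tau_t$. So (4) gives
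$$(e^\xi c_f)'=e^{-t}\tau_t\,q(\tau_\xi)\,\dot\tau_\xi=e^\xi e^{\eta_f(\xi)-\eta_f(t)}.$$
Integrate over $[s,t]$, using $c_f(t)=1$ and $|x_f(s)-x_f(t)|^2=2-2c_f(s)$. This gives (5).

**Lower bound.** Let $T$ be the optimal map from $\mu_\xi$ to $\mu_t$, and put
$$c(\xi)=\langle\mathrm{id},T\rangle_\xi=1-\tfrac12D(\mu_\xi,\mu_t)^2 .$$
The first part of (2) gives, for a.e. $\xi$,
$$c'=-\langle T,g_\xi\rangle_\xi=-c-\langle T,\nabla\log\mu_\xi\rangle_\xi .$$
Dilate $\mu_t$ by $\lambda=e^{\eta(t)-\eta(\xi)}$. The dilated law has the same entropy as $\mu_\xi$, and the optimal map to it is $\lambda T$. Since $\langle\mathrm{id},\nabla\log\mu_\xi\rangle_\xi=-1$, the second part of (2) gives $-\lambda\langle T,\nabla\log\mu_\xi\rangle_\xi\ge1$. Hence
$$(e^\xi c)'\ge e^\xi e^{\eta(\xi)-\eta(t)}=(e^\xi c_f)'.\tag{11}$$
Since $c(t)=c_f(t)=1$, we get $c(s)\le c_f(s)$. This is the lower bound.

**Upper bound.** Let $m=(s+t)/2$. The time reversal of $(X_\xi)_{s\le\xi\le m}$ has drift $-x+2g_\xi(x)$. Its noise is $\sqrt2$ times a Brownian motion independent of $X_m$ (Anderson, 1982). Solving the linear part gives
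$$X_s=\Big[e^{-(m-s)}X_m+\sqrt{1-e^{-2(m-s)}}\,G\Big]+2\int_s^me^{-(\xi-s)}g_\xi(X_\xi)\,d\xi,$$
where $G$ is standard Gaussian and independent of $X_m$. The bracket has law $\mu_t$.

The Ornstein–Uhlenbeck semigroup $\mathsf P_h$ is reversible and satisfies $\nabla\mathsf P_h=e^{-h}\mathsf P_h\nabla$. Thus $\mathbb E[g_\xi(X_\xi)\mid X_{\xi'}]=e^{\xi'-\xi}g_{\xi'}(X_{\xi'})$ for $\xi<\xi'$. Expanding the square of the integral gives
$$D(\mu_s,\mu_t)^2\le4\int_s^m\big(1-e^{-2(\xi-s)}\big)v(\xi)^2d\xi\le8\int_s^t(\xi-s)v(\xi)^2d\xi=8\int_s^t\big(\eta(\xi)-\eta(t)\big)d\xi .$$
By (5), the right side is at most $4|x_f(s)-x_f(t)|^2$. ∎

### A.2 Gradient-Flow-Path versus Geodesic (Theorem 3)

**Lower bound.** Define $T$ and $c(\xi)$ as in A.1, with target $\gamma$. Since $g_\xi\perp\mathrm{id}$,
$$|c'|=|\langle T-c\,\mathrm{id},g_\xi\rangle_\xi|\le v\sqrt{1-c^2}.$$
Integrate up to the first time, possibly infinite, at which $c=1$. This gives $\ell\ge\arccos c(0)=2\arcsin(w/2)$.

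**The extremal curve.** Fix $b\ge0$. For $y\ge0$ put
$$Q=y^2+2by+1,\qquad A(y)=\int_0^y\frac{dz}{Q(z)},\qquad\kappa=e^{b\ell_b},$$
and define
$$\tau=\kappa ye^{-2bA},\qquad q=\frac{Qe^{2bA}}{\kappa^2(1+y^2)},\qquad r^2=Qe^{-2bA}.$$
Differentiation in $y$ gives
$$(\log\tau)'=\frac{1+y^2}{yQ},\qquad(\log q)'=\frac{4b}{Q(1+y^2)},\qquad(\log r)'=\frac yQ,\qquad q\tau'=\frac1\kappa .\tag{12}$$
So $\tau$ increases from $0$ to $\infty$, while $q$ is nondecreasing from $\kappa^{-2}$ to $1$. Let $f_b$ be the nonincreasing function whose distribution function is $\tau\mapsto q$.

We have $(r^2)'=2ye^{-2bA}=2\tau q\tau'$, and $r=1$ at $y=0$. Thus $r^2=1+\int(\tau^2-f_b^2)_+$, in agreement with (3). The ratio $r/\tau$ decreases to $1$, so $\int\min(f_b^2,\tau^2)=\tau^2-r^2+1\le1$. Hence $f_b\in\mathcal F$. Its mean is
$$\int f_b=\int_0^\infty(1-q)\,d\tau=\lim_{y\to\infty}\Big(\tau-\frac y\kappa\Big)=\lim_{y\to\infty}\frac y\kappa\big(e^{2b(\ell_b-A(y))}-1\big)=\frac{2b}\kappa .$$
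The endpoints of $x_{f_b}$ are therefore at distance $(2-2\int f_b)^{1/2}=w_b$.

Now regard $y$ as a function of $t=\log r$, and write $\eta_b=\eta_{f_b}$. By (4) and (12),
$$|\dot x_{f_b}|=\frac1y,\qquad\int_0^\infty\frac{dt}y=\ell_b,\qquad\dot y=\frac Qy=\kappa e^{t+\eta_b}.$$

**Upper bound.** The case $w=0$ is trivial. Otherwise choose $b$ with $w_b=w$. Since $y=0$ at $t=0$, Tonelli's theorem gives
$$\int_0^\infty yv^2dt=\int_0^\infty\dot y\,\eta\,dt,\qquad \ell_b=\int_0^\infty y|\dot x_{f_b}|^2dt=\int_0^\infty\dot y\,\eta_b\,dt .$$
Use $2v\le yv^2+1/y$ and then convexity of the exponential:
$$2(\ell-\ell_b)\le\kappa\int_0^\infty e^te^{\eta_b}(\eta-\eta_b)\,dt\le\kappa\int_0^\infty e^t(e^\eta-e^{\eta_b})\,dt .$$
Theorem 1 gives $\int_0^\infty e^t(e^\eta-1)\,dt\le w^2/2$, and (5) gives $\int_0^\infty e^t(e^{\eta_b}-1)\,dt=w_b^2/2$. The right side above is thus at most $\kappa(w^2-w_b^2)/2=0$.

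**Filling the region.** By (4), the length of $x_f$ is
$$\Lambda(f)=\int_0^\infty\frac{\sqrt{q\,(r^2-\tau^2q)}}{r^2}\,d\tau .$$
By (3), the integrand is at most $\min(1,\tau^{-2})$. If $f_n\to f$ a.e. in $\mathcal F$, then $r_n\to r$ and $q_n\to q$ a.e. Hence $\Lambda(f_n)\to\Lambda(f)$.

Fix $w=w_b>0$ and put $\bar c=1-w^2/2$. The functions $(1-\lambda)\bar c+\lambda f_b$, for $0\le\lambda\le1$, belong to $\mathcal F$ and have mean $\bar c$. Their curves all have endpoints at distance $w$.

At $\lambda=0$ the curve is an arc of a great circle, of length $\arccos\bar c=2\arcsin(w/2)$. At $\lambda=1$ its length is $\Phi(w)$. By continuity, every intermediate length occurs. The pair $(0,0)$ comes from $f\equiv1$. Theorem 2 now supplies the laws $\rho_n$. ∎

### A.3 Staying on the Gradient-Flow-Path (Theorem 4)

**Part (a).** Write $v_\pm=v(t\pm h)$. Let $\mathrm{id}+F_\pm$ be the optimal maps from $\mu_t$ to $\mu_{t\pm h}$. By (6),
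$$\|F_\pm\|_t\le hv_-,\qquad\|F_--F_+\|_t\ge D(\mu_{t-h},\mu_{t+h})\ge2hv_+ .$$
The parallelogram identity gives $\|F_-+F_+\|_t^2\le4h^2(v_-^2-v_+^2)$.

By (2) and convexity of $|x|^2$, we have $\langle g_t,F_+\rangle_t\le\eta(t+h)-\eta(t)\le-hv_+^2$. Hence $\|F_++hg_t\|_t^2\le2h^2(v_-^2-v_+^2)$. Combining the two estimates,
$$D(\Pi_{t,h},\mu_{t-h})\le\|F_--hg_t\|_t\le(2+\sqrt2)\,h\sqrt{v_-^2-v_+^2}.$$

**Part (b).** It suffices to obtain accuracy $4\varepsilon$. Let $M=\lceil\log(2/\varepsilon)\rceil$. By (1), $\int_M^\infty v\le\arcsin e^{-M}\le\varepsilon$.

Call a dyadic interval $[s,s+h]$ *bad* in either of two cases:

- $s=0$ and $h>\varepsilon^2$;
- $s>0$ and $h^2\big(v(s)^2-v(s+2h)^2\big)>\varepsilon^2$.

Start with the unit intervals of $[0,M]$ and keep bisecting bad intervals.

Consider an interval that is not bad. If $s>0$, part (a) and monotonicity of $v$ bound the error of every step of size at most $h$ from $s+h$ by $4\varepsilon$. If $s=0$, the error is at most $hv(h)+\int_0^hv\le3\sqrt h\le3\varepsilon$, by (1).

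It remains to count bad intervals. Those with $s=0$ number $O(\log(2/\varepsilon))$. Fix a dyadic length $h$, and put $z=h^{3/2}/\varepsilon$ and $u=\log(1+z)$. At most $u/h$ intervals of this length have $0<s<u$. The intervals $[s,s+2h)$ cover each point at most twice. So the number of bad intervals with $s\ge u$ is at most
$$\frac{2h^2v(u)^2}{\varepsilon^2}\le\frac1h\cdot\frac{2z}{z+2}\le\frac uh .$$
With $y=h\varepsilon^{-2/3}$, the total over all dyadic lengths is at most
$$2\varepsilon^{-2/3}\sum_y\frac{\log(1+y^{3/2})}y\lesssim\varepsilon^{-2/3},$$
because $y$ runs through a geometric progression of ratio $2$. The bisection therefore stops with $O(\varepsilon^{-2/3})$ intervals.

**Part (c).** Take $f(u)=1-u$. Then $a^2=2/3$, and on $[0,1]$ we have $q(\tau)=\tau$ and $r^2=1+2\tau^3/3$. Write $x[\tau]=Y(\tau)/r(\tau)$. For levels in $[\frac12,1]$,
$$|\tau-\tau'|/11\le|x[\tau]-x[\tau']|\le|\tau-\tau'| .\tag{13}$$
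The upper bound holds because $Y$ and the projection onto the unit ball are $1$-Lipschitz. For the lower bound, the first coordinate $a/r$ has derivative of size $a\tau^2/r^3>1/11$.

The *excess* at a vertex of a metric triangle is the sum of the two adjacent sides minus the opposite side. We bound excesses from below on the model and from above near a geodesic.

*Excesses on the model.* Take levels $\tau<\tau'<\tau''$ in $[\frac12,1]$, with gaps $\delta_1$ and $\delta_2$. Set $\Delta_1=f\vee\tau'-f\vee\tau$ and $\Delta_2=f\vee\tau''-f\vee\tau'$. On the set $\{f\le\tau\}$, of measure $\tau$, these functions equal $\delta_1$ and $\delta_2$. Lagrange's identity gives
$$\|\Delta_1\|^2\|\Delta_2\|^2-\langle\Delta_1,\Delta_2\rangle^2\ge\tau\int_{\{f>\tau\}}(\delta_1\Delta_2-\delta_2\Delta_1)^2=\frac\tau3\,\delta_1^2\delta_2^2(\delta_1+\delta_2).$$
The increments of $Y$ have first coordinate zero. So the parallelepiped spanned by $Y(\tau),Y(\tau'),Y(\tau'')$ has volume at least $a$ times the square root of the left side.

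Normalizing these three vectors changes the volume by a bounded factor. The normalized volume is at most twice the area $\mathcal A$ of the triangle $x[\tau],x[\tau'],x[\tau'']$. Hence
$$\mathcal A^2\gtrsim\delta_1^2\delta_2^2(\delta_1+\delta_2).$$

By Heron's formula, $16\mathcal A^2$ is the perimeter times the product of the three excesses. The perimeter is at most $2(\delta_1+\delta_2)$. Each excess is at most twice either adjacent side, so the product of any two excesses is at most $4\delta_1\delta_2$. Every excess is therefore $\gtrsim\delta_1\delta_2$.

Let $\delta=1/(8N)$, and take the $4N+1$ levels $\frac12+i\delta$ for $0\le i\le4N$. By Theorem 2 and (13), there is a finitely supported normalized $\rho$ whose path contains $4N+1$ measures with two properties. Their pairwise distances are at least $\delta/12$, and all their excesses are $\gtrsim\delta^2$.

*Excesses near a geodesic.* Suppose each of these measures is within $\varepsilon$ of one of $N$ geodesic segments. We show that $\varepsilon\gtrsim\delta^{3/2}$, and we may assume $\varepsilon\le\delta/48$.

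Five of the measures, $\nu_1,\dots,\nu_5$, are within $\varepsilon$ of points $\sigma_1,\dots,\sigma_5$ on the same segment. Label them so that the $\sigma_j$ are in order along it. The gaps $L_j=D(\sigma_j,\sigma_{j+1})$ are at least $\delta/24$.

Give random vectors the norm $\|V\|^2=\mathbb E|V|^2/d$. The segment interpolates an optimal coupling, so there are $V_j\sim\sigma_j$ with $V_{j+1}-V_j=L_j\mathbf e$ for a single unit vector $\mathbf e$. By gluing, there are $E_2,E_3,E_4$ of norm at most $\varepsilon$ with $V_j+E_j\sim\nu_j$. Set $E_1=E_5=0$ and $\tilde V_j=V_j+E_j$. Then
$$\|\tilde V_{j+1}-\tilde V_j\|\le L_j+\langle\mathbf e,E_{j+1}-E_j\rangle+\frac{\|E_{j+1}-E_j\|^2}{2L_j}.$$
The linear terms telescope to zero, so
$$\sum_{j=1}^4\|\tilde V_{j+1}-\tilde V_j\|\le D(\sigma_1,\sigma_5)+\frac{192\,\varepsilon^2}\delta .$$
The triangle inequality gives $D(\sigma_1,\sigma_5)\le\|\tilde V_2-\tilde V_1\|+D(\nu_2,\nu_4)+\|\tilde V_5-\tilde V_4\|$. It follows that
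$$\delta^2\lesssim D(\nu_2,\nu_3)+D(\nu_3,\nu_4)-D(\nu_2,\nu_4)\le\frac{192\,\varepsilon^2}\delta .$$
Thus $\varepsilon\gtrsim\delta^{3/2}\gtrsim N^{-3/2}$. ∎
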